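# The Price of Beating Factor 2 in Multiclass MinMax Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Milenkovic gave 2-approximation algorithms for minmax aggregation of $C$ classes of rankings under the Kendall $\tau$ and the Spearman footrule. We prove, without complexity assumptions, that the ratio $2-\delta$ requires $C^{\Omega(\delta^2)}$ variables in any convex relaxation that constrains the classes separately. It also requires $C^{\Omega(\delta^2)}$ bits of memory in any algorithm that reads the classes in few passes. We conclude by showing that the order $\delta^2$ of the exponent is optimal for equally weighted classes of permutations.

## I. Introduction

Rank aggregation asks for one ranking that summarizes many. Its best understood form is the median problem, which minimizes the total distance to the inputs. Under the Kendall $\tau$, the median admits a polynomial time approximation scheme [2]. For rankings of $n$ elements, it can also be approximated within $1+\epsilon$ in one pass, using $O(\epsilon^{-2}n\log^2 n)$ space [3]. Thus, for the median, the factor 2 obtained by picking a random input can be improved with little memory.

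Li and Milenkovic [1] grouped the inputs into classes $\Sigma^1,\dots,\Sigma^C$ with weights $\lambda_k>0$ and studied the problem

$$\textbf{MinMax:}\qquad \min_\pi\max_k\ \lambda_k\, d(\pi,\Sigma^k),$$

where $d(\pi,\Sigma^k)$ is the average or the smallest distance from $\pi$ to a member of the class. They obtained the ratio 2 by selecting an input ranking, and they proposed rounding procedures for two convex programs. They noted that both programs have integrality gap 2, and suggested that the better of selection and rounding might achieve a smaller ratio. We ask what any improvement of the ratio must cost.

The case of singleton classes is already NP-hard [4]. Alvin and Chakraborty [5] obtained the ratio $1+\epsilon$ for it, even in a stream, when the inputs follow a Mallows model. The closest earlier lower bounds concern subsets of the input. Carmel et al. [6] showed that weak coresets for the $\ell_1$ center need size exponential in the dimension, while subsets of dimension-independent size approximate its value. They also discussed consequences for the Kendall $\tau$. Alon, Jin and Sudakov [7] determined the Helly number of Hamming balls, with a gap version that is exponential in the radius. Our hard instances use the same binary cube as the lower bound presented there.

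Our main results are as follows. Let $\gamma(\alpha)=1-H(1/\alpha)$, where $H$ is the binary entropy. Then $\gamma(\alpha)\to1$ as $\alpha\to1$, and $\gamma(2-\delta)>\delta^2/6$ by Pinsker's inequality.

1. A convex relaxation that constrains each class separately and has integrality gap at most $\alpha<2$ needs at least $C^{\gamma(\alpha)}-1$ variables, whatever the number or type of its constraints (Theorem III.1).
2. For a randomized streaming algorithm with ratio $\alpha<2$, the product of passes and memory is $\Omega(C^{\gamma(\alpha)}/\log^3C)$ (Theorem III.2). In particular, the combination suggested in [1] does not guarantee a ratio below 2.
3. For equal weights, four passes and memory $C^{O(\delta^2)}$ suffice for the ratio $2-\delta$, up to a polynomial in $n$, $1/\delta$ and the class size (Theorem IV.1).

The lower bounds hold with $n=O(\log C)$, so they are exponential in $n$. They extend to partial rankings.

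## II. Mathematical Preliminaries

A permutation $\pi\in\mathbb S_n$ places element $a$ at position $\pi(a)$. The Kendall distance $d_\tau$ counts the pairs that two permutations order differently. The footrule is $d_S(\pi,\sigma)=\|\pi-\sigma\|_1$. One has $d_\tau\le d_S\le2d_\tau$ [12].

Both are Hamming distances between strings of at most $n^2$ *bits*. For $d_\tau$ the bits of $\pi$ are $\mathbf 1\{\pi(a)<\pi(b)\}$ with $a<b$. For $d_S$ they are $\mathbf 1\{\pi(a)\le t\}$ with $a\in[n]$ and $t\in[n-1]$.

The *med* and *min* distances from $\pi$ to a class are the average and the minimum of its distances to the members. This gives four problems: med-$\tau$, med-$S$, min-$\tau$ and min-$S$. The *cost* of $\pi$ is its **MinMax** objective value. We write $W$ for the optimal cost and $m=\max_k|\Sigma^k|$.

For $v\in\mathbb R^n$, let $\mathrm{sort}(v)$ rank the elements by increasing $v$, with ties broken by index. Put $E_v(t)=|\{a:v_a\le t\}|-|\{i\in[n]:i\le t\}|$. The standard formula for optimal transport on a line gives

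$$\mathrm{dev}(v):=\min_{\pi\in\mathbb S_n}\|v-\pi\|_1=\|v-\mathrm{sort}(v)\|_1=\int|E_v(t)|\,dt.\tag{1}$$

**Definition II.1.** A *$t$-local convex relaxation of dimension $D$* assigns to each instance and each threshold $q$ a map $\phi:\mathbb S_n\to\mathbb R^D$ and a family of convex sets in $\mathbb R^D$, called constraints. For each constraint there must be a set $T$ of at most $t$ classes such that the constraint contains $\phi(\pi)$ whenever $\lambda_kd(\pi,\Sigma^k)\le q$ for all $k\in T$. The *value* of the relaxation is the infimum of the thresholds $q$ for which the constraints have a common point.

The programs of [1] are 1-local, with $D\le n^2$. Their level-$\ell$ Sherali–Adams and sum-of-squares strengthenings, taken at fixed $q$, have $t=O(\ell)$ and $D=n^{O(\ell)}$.

**Definition II.2.** A *streaming algorithm* knows $n$ and upper bounds on $C$ and $m$. It reads the classes one at a time, in one or more passes, and then outputs a ranking. Its *memory* is the largest number of bits retained between consecutive classes. Its computation is unrestricted.

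The next lemma separates large from small summands, an idea familiar from [13].

**Lemma II.3.** Let $Z=\sum_iZ_i$ be a finite sum of independent centered variables with $|Z_i|\le h_i$ and $\mathbb EZ_i^2\ge h_i^2/3>0$. Put $A=\sum_ih_i$. For every integer $j\ge1$ and $0<\theta\le1/12$,

$$\mathbb P(Z\ge3A/4)\le e^{-j/16}\qquad\text{or}\qquad\mathbb P(Z\ge\theta A)\ge\theta^2e^{-144\theta^2j}.$$

*Proof.* Call the $j$ terms with the largest $h_i$ the head, taking all terms if there are fewer than $j$.

Suppose that the $h_i$ of the head sum to less than $A/2$. The other terms then satisfy $\sum h_i^2\le A^2/(2j)$, and they must sum to at least $A/4$ when $Z\ge3A/4$. Hoeffding's inequality gives the first alternative.

Otherwise, reweight each head term by the density $1+12\theta Z_i/h_i$. Under the new law, $Z$ has mean at least $2\theta A$. As $Z\le A$, the event $Z\ge\theta A$ has new probability at least $\theta$. The product density has second moment at most $(1+144\theta^2)^j$, so Cauchy–Schwarz gives the second alternative. ∎

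## III. Limits of Approximate MinMax Aggregation

All instances in this section have singleton classes and unit weights, so the med and min problems coincide. We fix $\alpha\in(1,2)$ and write $\gamma=\gamma(\alpha)$.

### A. Permutations

Let $n\ge2L$. For $b\in\{0,1\}^L$, obtain $\sigma_b$ from the identity by exchanging $2i-1$ and $2i$ whenever $b_i=1$. For $L=1$ this is the gap example of [1]. Associate with any ranking $\pi$ the string $b(\pi)$ given by $b(\pi)_i=\mathbf 1\{\pi(2i-1)\ge\pi(2i)\}$. Then

$$d(\pi,\sigma_b)\ge\kappa\,|b(\pi)\oplus b|,\quad\text{with equality if $\pi$ is some }\sigma_a.\tag{2}$$

Here $|\cdot|$ is the Hamming weight, $\kappa=1$ for $d_\tau$, and $\kappa=2$ for $d_S$. For the footrule, note that when $\pi$ and $\sigma_b$ order a pair differently, the two signed gaps between its positions differ by at least 2.

Call two strings *far* if they differ in at least $L/\alpha$ places, and let $r$ be the largest integer below $L/\alpha$. The entropy bound for binomial tails shows that

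$$\text{each string is far from at most a }2^{-\gamma L}\text{ fraction of }\{0,1\}^L.\tag{3}$$

**Convex relaxations.** The first bound follows from Helly's theorem.

**Theorem III.1.** Consider the instance with the $C=2^L$ classes $\{\sigma_b\}$. If $t(D+1)<C^{\gamma}$, then every $t$-local convex relaxation of dimension $D$ has value less than $W/\alpha$.

*Proof.* Applying (2) to the complement of $b(\pi)$ gives $W=\kappa L$. Set $q=\kappa r<W/\alpha$. For each set $T$ of at most $t$ classes, let $K_T$ be the convex hull of the points $\phi(\pi)$ with $\pi$ within distance $q$ of every class in $T$. Every constraint contains some $K_T$.

Any $D+1$ sets $T$ involve fewer than $2^{\gamma L}$ strings. By (3), some string $a$ is far from none of them, so $\phi(\sigma_a)$ lies in the corresponding hulls. By Helly's theorem, all the $K_T$ have a common point. ∎

In particular, the hierarchies mentioned in Section II need $\Omega(\delta^2n/\log n)$ levels to reach the gap $2-\delta$.

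**Streaming algorithms.** We use the following result of Gronemeier [10]. Suppose that $p$ players each hold a subset of $[N]$. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. Every randomized blackboard protocol that distinguishes these cases with error at most $1/3$ communicates $\Omega(N/p)$ bits.

Streaming reductions from this problem go back to [9], and large codes were used for a lower bound on Euclidean enclosing balls in [8]. To reach every ratio below 2, we use many players and a list-decodable code.

**Theorem III.2.** Let $C$ be sufficiently large and $n\ge2\log_2C$. Suppose that a $P$-pass streaming algorithm with memory $\mu$ outputs an $\alpha$-approximation with probability at least $2/3$ on all instances with at most $C$ classes. Then $P\mu=\Omega(C^\gamma/\log^3C)$.

*Proof.* Take the largest $L$ with $L2^L\le C$, and put $N=\lfloor2^{\gamma L}\rfloor$. Choose $a_1,\dots,a_N\in\{0,1\}^L$ independently and uniformly. By (3), a fixed string is far from $L$ or more of them with probability at most $\binom NL2^{-\gamma L^2}\le1/L!$. Since $2^L<L!$, we may fix a choice for which every string is far from fewer than $L$ of the $a_i$.

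Take $L$ players. The player holding $T_j\subseteq[N]$ contributes the class $\{\sigma_b\}$ for each $b$ that is far from no $a_i$ with $i\in T_j$. The players simulate the algorithm on the concatenation of their lists by passing on its memory. The last player announces $b(\pi)$ for the output $\pi$. Each player then reports whether their list contains the class indexed by the complement of $b(\pi)$.

Suppose that the sets are disjoint. Each string is then excluded by fewer than $L$ players, so some player reports yes.

Suppose that all the sets contain $i$. Then $\sigma_{a_i}$ has cost at most $\kappa r$. A successful output has cost at most $\alpha\kappa r<\kappa L$, so by (2) every player reports no.

The protocol uses at most $LP\mu+2L$ bits, and this must be $\Omega(N/L)$. The claim follows from $2^L=\Omega(C/\log C)$. ∎

*Remark III.1.* The bound also applies to an expected ratio $\alpha'<\alpha$. By Markov's inequality, it suffices to run constantly many copies and compare their outputs in one more pass.

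Now consider the better of Pick-Rnd-Perm and mmKT-Conv or mmSP-Conv from [1]. On our instances it can be implemented with $\mathrm{poly}(n,\log C)$ passes and memory. The ellipsoid method [15] solves either program with one pass per separation query. Each pivot choice, the random selection and the final comparison take one pass each. Hence this combination guarantees no constant ratio below 2, even against the true optimum.

### B. Partial rankings

In a partial ranking, tied elements receive the average of the positions they occupy. The distance $d_{prS}$ is the $\ell_1$ distance between position vectors. The Kemeny distance $d_K$ charges 1 for a reversed pair and $1/2$ for a pair tied in exactly one of the two rankings.

**Theorem III.3.** Theorems III.1 and III.2 hold for $d_K$ and $d_{prS}$, whether or not the aggregate may contain ties.

*Proof.* If the aggregate must be a permutation, use the same instances. Otherwise, let $\phi$ be defined on partial rankings, and let $\sigma_b$ tie the $i$-th pair when $b_i=1$. The gap $\pi(2i)-\pi(2i-1)$ is at least 1 when $b(\pi)_i=0$ and at most 0 when $b(\pi)_i=1$. In $\sigma_b$ it equals $1-b_i$. Thus (2) holds with $\kappa=1$ for $d_{prS}$ and $\kappa=1/2$ for $d_K$. The two proofs use no other property of the distance. ∎

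## IV. Approximate MinMax Aggregation Below Factor 2

We now show that the exponent $\delta^2$ has the right order. In this section the rankings are permutations and all $\lambda_k=1$. All implied constants are absolute.

The algorithm repeatedly collects farthest classes, as in coreset constructions [14]. It also exploits the bits on which a few inputs agree, as in [11]. It has two subroutines.

The first is a random permutation $\mathrm{Shuffle}(s,s')$, defined for each distance in Cases I and II below.

The second is a list $\mathrm{Net}(s,s',\sigma,\sigma',e)$. Let $V$ be the set of bits on which both $s\ne s'$ and $\sigma\ne\sigma'$. Give each other bit a reference value: that of $s$ where $s=s'$, and that of $\sigma$ otherwise. Let $X$ consist of the permutations that differ from the reference on at most $e$ bits outside $V$. The net is a maximal subset of $X$ whose members pairwise differ on more than half of $V$. Their $\pm1$ vectors on $V$ have negative inner products, so there are at most $|V|+1$ of them (the Plotkin bound). By maximality,

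$$\text{every member of }X\text{ is within distance }|V|/2+2e\text{ of the net.}\tag{4}$$

Put $M=\lceil K\delta^{-2}(Cm)^{K\delta^2}\rceil$ for a sufficiently large constant $K$.

> **mm-Shuffle** $(\Sigma^1,\dots,\Sigma^C,\delta)$
>
> 1. Store $\Sigma^1$. Repeat Steps 2 and 3 for four rounds.
> 2. Let $\mathcal P$ be the union of the stored classes. The *candidates* are:
>    - the members of $\mathcal P$;
>    - $\mathrm{sort}(s+s')$ and $M$ independent samples of $\mathrm{Shuffle}(s,s')$, for all $s,s'\in\mathcal P$;
>    - the members of $\mathrm{Net}(s,s',\sigma,\sigma',e)$, for all $s,s',\sigma,\sigma'\in\mathcal P$ and integers $0\le e\le2n^2$.
> 3. In one pass, find the farthest class from each candidate, breaking ties by index. Store these classes.
> 4. Output the candidate of least cost over all rounds.

**Theorem IV.1.** There is a constant $\delta_0>0$ such that the following hold for all four problems and all $0<\delta\le\delta_0$, with $F=(nm/\delta)^{O(1)}C^{O(\delta^2)}$.

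1. mm-Shuffle uses four passes and memory $F$. It outputs a $(2-\delta)$-approximation with probability at least $2/3$.
2. Some subfamily of at most $F$ classes has optimal cost at least $W/(2-\delta)$.
3. Some 1-local convex relaxation of dimension at most $F$ has value at least $W/(2-\delta)$.

For $\delta>\delta_0$, storing the whole input meets the same memory bound. The theorem is a consequence of the following lemma.

**Lemma IV.2.** Fix $x\in\mathbb S_n$ and $R>0$. Let $\mathcal E$ be the event that every candidate has cost greater than $(2-\delta)R$, while $d(x,\Sigma)\le R$ for every stored class $\Sigma$. Then $\mathbb P(\mathcal E)\le1/3$.

*Proof of Theorem IV.1.* A round has $O(Mn^4|\mathcal P|^4)$ candidates, and each adds at most $m$ rankings to $\mathcal P$. This gives the memory bound. If $W=0$, an optimal ranking belongs to $\Sigma^1$ and all claims are immediate. Otherwise, Part 1 is Lemma IV.2 with $x$ optimal and $R=W$.

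Every candidate has cost at least $W$. Letting $R$ increase to $W/(2-\delta)$, we see that a fixed $x$ has cost below $W/(2-\delta)$ on the stored classes with probability at most $1/3$. Since $n!\,3^{-n^2}<1$, the classes stored in some $n^2$ runs prove Part 2.

For Part 3 and $q<W/(2-\delta)$, give $\phi(\pi)$ the coordinate $\mathbf 1\{d(\pi,\Sigma^k)>q\}$ for each class $k$ of this subfamily. Class $k$ justifies the constraint that its coordinate is zero. The constraint that the coordinates sum to at least 1 holds for every $\pi$. These constraints have no common point. For larger $q$, impose none. ∎

**Consequences of failure.** We turn to Lemma IV.2. Put $\varepsilon=\delta R$ and $u(y)=d(x,y)-R+\varepsilon$. Let

$$e(\sigma,\sigma')=\tfrac12\big(d(x,\sigma)+d(x,\sigma')-d(\sigma,\sigma')\big).$$

This counts the bits on which $\sigma$ and $\sigma'$ agree and $x$ differs. The *partner* of $\sigma$ is the first member $\sigma'$ of its farthest class that minimizes $2e(\sigma,\sigma')+u(\sigma')$.

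From now on, $s$ is a fixed member of $\Sigma^1$ nearest to $x$, and $s'$ is its partner. Neither depends on the random choices. Let $U$ be the set of bits on which they differ. Let $\mathrm{out}(y)$ count the bits outside $U$ on which $y$ differs from $s$. Let $\mathrm{agr}(y,z)$ count the bits in $U$ on which $y$ and $z$ agree.

We write $\mathrm{avg}$ for the uniform average over a class in the med problems. In the min problems, it means evaluation at a member nearest to $x$. In both cases $\mathrm{avg}\,d(x,\sigma)=d(x,\Sigma)$, and $\mathrm{avg}\,d(y,\sigma)\ge d(y,\Sigma)$ for every $y$.

**Lemma IV.3.** On $\mathcal E$, we have $\mathrm{out}(x)\le\varepsilon$ and $2R-4\varepsilon\le|U|\le2R+\varepsilon$. Moreover, the farthest class of any candidate $y$ of round 2 satisfies

$$\mathrm{avg}\ \mathrm{out}(\sigma)\le15\varepsilon,\qquad\mathrm{avg}\ \mathrm{agr}(y,\sigma)\le\mathrm{out}(y)+17\varepsilon.$$

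*Proof.* The farthest class of a candidate $y$ has $\mathrm{avg}\,d(y,\sigma)>2R-\varepsilon$ and $\mathrm{avg}\,d(x,\sigma)\le R$. By the triangle inequality,

$$u(y)>0\quad\text{for every candidate }y.\tag{5}$$

Also, $\mathrm{avg}\,u\le\varepsilon$ on every stored class.

Let $\sigma$ be a ranking stored by the end of round 2. It is a candidate in round 3, and its partner $\sigma'$ is a candidate in round 4. Over the farthest class of $\sigma$, the average of $2e(\sigma,\cdot)$ is at most $d(x,\sigma)+R-(2R-\varepsilon)=u(\sigma)$. Therefore

$$2e(\sigma,\sigma')+u(\sigma')\le u(\sigma)+\varepsilon,\qquad d(\sigma,\sigma')\le2R+2u(\sigma)-\varepsilon,\tag{6}$$

where the second inequality follows from the first and the triangle inequality through $x$. Since $u(s)\le\varepsilon$, we obtain $\mathrm{out}(x)=e(s,s')\le\varepsilon$ and $|U|\le2R+\varepsilon$. By (5), $|U|=d(x,s)+d(x,s')-2e(s,s')\ge2R-4\varepsilon$.

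Next, let $U'$ be the set of bits on which $\sigma\ne\sigma'$. Put $e_0=e(s,s')+e(\sigma,\sigma')\le(u(\sigma)+3\varepsilon)/2$. The permutation $x$ belongs to the set $X$ defining $\mathrm{Net}(s,s',\sigma,\sigma',e_0)$, and this net is used in round 4. By (4) and (5), $|U\cap U'|>2R-2\varepsilon-4e_0$. Hence (6) gives $|U'\setminus U|\le2u(\sigma)+\varepsilon+4e_0$.

A bit counted by $\mathrm{out}(\sigma)$ either lies in $U'\setminus U$ or has $s=s'\ne\sigma=\sigma'$. In the latter case it is counted by $e_0$. Thus $\mathrm{out}(\sigma)\le5u(\sigma)+10\varepsilon$, and averaging proves the first displayed bound. The second follows by averaging

$$d(y,\sigma)\le|U|-\mathrm{agr}(y,\sigma)+\mathrm{out}(y)+\mathrm{out}(\sigma).\qquad∎$$

So when the algorithm fails, every round-2 candidate lying between $s$ and $s'$ has a nearly opposite input. We will show that this forces most of $U$ to consist of parts that can be rearranged independently.

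**Lemma IV.4.** Suppose that $\mathbb P(\mathcal E)>0$. The preliminary random choices of $\mathrm{Shuffle}(s,s')$, if any, are favorable with probability $\Omega(1)$, in the following sense. Conditioned on favorable choices, there is a sum $Z$ as in Lemma II.3, with $A=\Omega(R)$, such that the output $y$ satisfies:

- (a) $\mathrm{out}(y)=O(\varepsilon)$;
- (b) $d(x,y)\le R-Z+O(\varepsilon)$;
- (c) for each $z\in\mathbb S_n$, $\ 2\,\mathrm{agr}(y,z)\ge A-Z^z-O(\varepsilon)$ for some variable $Z^z$ distributed as $Z$.

*Proof of Lemma IV.2.* Assume $\mathbb P(\mathcal E)>0$. By (5) and Lemma IV.3, on $\mathcal E$ each of the $M$ shuffles $y$ of $(s,s')$ in round 2 has two properties:

- (i) $d(x,y)>R-\varepsilon$;
- (ii) some input $z$ has $\mathrm{agr}(y,z)\le\mathrm{out}(y)+17\varepsilon$.

Both properties depend only on $y$. Consider a single shuffle, conditioned on favorable preliminary choices. Let $\theta$ be a sufficiently large constant multiple of $\delta$, and take $\delta_0$ small enough. By Lemma IV.4, (i) implies $Z<\theta A$, and (ii) implies $Z^z\ge3A/4$ for one of the at most $Cm$ inputs $z$.

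Apply Lemma II.3 with $j=\lceil16\ln(2Cm)\rceil$. In the first alternative, (ii) fails with probability at least $1/2$. In the second, (i) fails with probability at least $\theta^2e^{-144\theta^2j}$. Each shuffle therefore violates (i) or (ii) independently with probability $\Omega(\delta^2)(Cm)^{-O(\delta^2)}$. The choice of $M$ gives $\mathbb P(\mathcal E)\le1/3$. ∎

It remains to define the shuffles and prove Lemma IV.4.

**Case I: the Kendall $\tau$.** Let $y_0=\mathrm{sort}(s+s')$. Divide $y_0$ into consecutive blocks so that the set $B$ of pairs lying within a block minimizes $|B\triangle U|$. The shuffle permutes each block uniformly and independently.

A permutation is *layered* if it arises from the identity by reversing each block of a partition into intervals. We need the following stability result.

**Lemma IV.5.** If $g:[n]\to[n]$ satisfies $g(a+1)\ge g(a)-1$ for all $a<n$, then some layered permutation $\ell$ has $\|g-\ell\|_1\le33\,\mathrm{dev}(g)$.

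*Proof.* Write $E=E_g$. Then $\mathrm{dev}(g)=\sum_j|E(j)|$ and $E(0)=E(n)=0$. The increment $E(j)-E(j-1)$ is the multiplicity of the value $j$ minus one.

A *run* is a maximal interval of indices along which $g$ decreases by one at each step. If a run takes the values $[w,v]$, then $E$ is nondecreasing on $[w-1,v]$. If $E(w)>0$, add one to $g$ on the run. If $E(v-1)<0$, subtract one. Either move keeps the values in $[n]$ and, by maximality of the run, preserves the hypothesis. It lowers $\mathrm{dev}(g)$ by exactly the $\ell_1$ size of the change. By induction on $\mathrm{dev}(g)$, we may assume that

$$E(w)\le0\le E(v-1)\quad\text{for every run with values }[w,v].\tag{7}$$

A *component* is a maximal interval of attained values. Since $g$ cannot descend past an unattained value, the components occupy intervals of indices, in increasing order. Let $z=\mathrm{sort}(g)$, which has no inversions between components. We will divide each component into blocks so that $z$ and $\ell$ disagree on at most $16\sum_a|g(a)-z(a)|$ of its pairs, where the sum runs over its indices. The lemma then follows from $d_S\le2d_\tau$.

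If no value of the component repeats, its runs have disjoint, increasing ranges. Taking the runs as blocks produces no disagreement.

Otherwise, the ranges of two runs intersect in some $[w,v]$. Then $E$ increases strictly on the integers of $[w-1,v]$, and (7) gives $E(w)\le0\le E(v-1)$. Let $t$ be the last of these integers with $E\le0$, and let $t'$ be the first with $E\ge0$. Thus $t'\in\{t,t+1\}$. Since $E$ is nondecreasing across the component, (7) shows that every run in it takes both values $t$ and $t'+1$.

Call an index *low* if $g\le t$ there, and *high* otherwise. Let run $i$ have $p_i$ low and $q_i$ high indices, with totals $p$ and $q$. The low indices have distinct $z$-values, all at most $t+E(t)\le t$. Therefore

$$\sum_{a\text{ low}}\big(g(a)-z(a)\big)\ge\binom p2-\sum_i\binom{p_i}2=\sum_{i<k}p_ip_k.$$

Run $i$ has at least $q_i/2$ indices with $g>t'$, and their $z$-values exceed $t'$. The same count gives $\sum_{a\text{ high}}|g(a)-z(a)|\ge\frac14\sum_{i<k}q_iq_k$.

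Suppose that $q\ge p$. Cut the component just before a run $i^*$ with the largest $q_i$, making at most two blocks. Pairs within a run are inverted in both $z$ and $\ell$. A high index of run $i^*$ and a low index are inverted in $z$ exactly when they share a block. The remaining pairs number at most

$$(q-q_{i^*})(p+q)+\sum_{i<k}p_ip_k\le4\sum_{i<k}q_iq_k+\sum_{i<k}p_ip_k,$$

which is within the required bound. If $p>q$, cut just after a run with the largest $p_i$, and exchange the roles of low and high in this count. ∎

*Proof of Lemma IV.4 for $d_\tau$.* The order $y_0$ respects every pair on which $s$ and $s'$ agree, so $\mathrm{out}(y_0)=0$. Lemma IV.3 supplies a permutation $z_0$ with $\mathrm{out}(z_0)+\mathrm{agr}(y_0,z_0)\le32\varepsilon$.

Rename the elements so that $y_0$ is the identity, and put $g(a)=s(a)+s'(a)-a$. Since $s+s'$ is nondecreasing, $g(a+1)\ge g(a)-1$. The number $g(a)-1$ counts the elements preceding $a$ in both $s$ and $s'$, together with the $b>a$ such that $\{a,b\}\in U$. Hence $g(a)\in[n]$. Apart from at most $32\varepsilon$ exceptional pairs overall, these are exactly the elements preceding $a$ in $z_0$. So $\mathrm{dev}(g)\le\|g-z_0\|_1\le64\varepsilon$.

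By Lemma IV.5, $z_0$ is within distance $O(\varepsilon)$ of a layered permutation. The inversion set of $z_0$ differs from $U$ in at most $32\varepsilon$ pairs. The minimality of $B$ now gives $|B\triangle U|=O(\varepsilon)$, which proves (a).

Set $A=|B|/2=R\pm O(\varepsilon)$. Against any fixed permutation, both the agreements and the disagreements of $y$ on $B$ are distributed as the total number of inversions within the blocks. This is a sum of independent variables, each uniform on a set $\{0,1,\dots,2h_i\}$, with $\sum h_i=A$. Such a variable is symmetric about $h_i$ and has variance at least $h_i^2/3$.

Let $A-Z$ count the disagreements with $x$ on $B$, and let $A-Z^z$ count the agreements with $z$ on $B$. Outside $B$, the rankings $x$ and $y$ differ on at most $\mathrm{out}(x)+|U\setminus B|=O(\varepsilon)$ pairs. This proves (b), and (c) follows from $|B\setminus U|=O(\varepsilon)$. ∎

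**Case II: the Spearman footrule.** Put $c=(s+s')/2$, $\rho_a=|s(a)-s'(a)|/2$ and $I_a=[c_a-\rho_a,c_a+\rho_a]$. Then $\sum_a\rho_a=|U|/2$, and $\mathrm{out}(y)$ is the sum of the distances from $y(a)$ to $I_a$. Let $\psi$ be a continuous piecewise linear function with slope $-1$ where $E_c\ge0$ and slope $+1$ elsewhere. The *peak* $p_a$ is the leftmost maximizer of $\psi$ on $I_a$.

Put $\eta=10^4\delta\le1$. The shuffle makes three preliminary choices.

1. It draws $\beta$ uniformly from $[0,1)$ and sets $r_i=\exp(\eta(i+\beta))$ for $i\in\mathbb Z$. A *cell* consists of the elements with a given peak and with $\rho_a$ in a given interval $(r_i,r_{i+1}]$.
2. In each cell, it draws a uniformly random maximum matching between the elements with $s(a)>c_a$ and those with $s(a)<c_a$.
3. It chooses $s$ or $s'$ by a fair coin.

Starting from the chosen ranking, it then exchanges the positions of each matched pair independently with probability $1/2$.

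*Proof of Lemma IV.4 for $d_S$.*

**Step 1: each interval is nearly centered at its peak.** For the candidate $y_0=\mathrm{sort}(c)$ and any $\sigma$, we have $d(y_0,\sigma)\le\mathrm{dev}(c)+|U|/2+\mathrm{out}(\sigma)$. Averaging over its farthest class and using Lemma IV.3 gives $\mathrm{dev}(c)\ge|U|/2-17\varepsilon$.

By (1) and integration by parts, $\sum_a\psi(c_a)-\sum_{i=1}^n\psi(i)=\mathrm{dev}(c)$. The nonnegative numbers

$$w_a=\rho_a-\psi(c_a)+\tfrac12\big(\psi(s(a))+\psi(s'(a))\big)$$

therefore sum to at most $17\varepsilon$. The drops of $\psi$ from $c_a$ to the two ends of $I_a$ are each at most $\rho_a$, and they sum to $2\rho_a-2w_a$. Hence $\psi(p_a)$ exceeds both end values by at least $\rho_a-2w_a$. Since $\psi$ is 1-Lipschitz, $|p_a-c_a|\le2w_a$.

For each level $v$ above both end values and below $\psi(p_a)$, take the component of $\{\psi>v\}$ containing $p_a$. It lies in $I_a$, and its leftmost maximizer is $p_a$. Let $J_a$ be the set of endpoints of all these components. On each side of $p_a$, the set $J_a$ has measure at least $\rho_a-2w_a$. Thus $|I_a\setminus J_a|\le4w_a$.

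If $p_a\ne p_b$, a common point of $J_a$ and $J_b$ bounds two different components at the same level. It is therefore one of the finitely many local minima of $\psi$.

**Step 2: the cells are nearly balanced.** For $\xi\in\{\pm1\}^n$, let $c+\xi\rho$ have entries $c_a+\xi_a\rho_a$. As $s$ and $s'$ are permutations, $\sum_a\xi_a\mathbf 1_{I_a}=-2E_{c+\xi\rho}$ almost everywhere. Define

$$G_p(r)=\sum_{a:\ p_a=p,\ \rho_a>r}\xi_a.$$

Replace each $I_a$ by $J_a$, at an $L_1$ cost of at most $4w_a$. The sums belonging to different peaks now have disjoint supports up to a null set, so their norms add. Then replace each $J_a$ by $[p_a-\rho_a,p_a+\rho_a]$, at a cost of at most $8w_a$. Dividing by 2, we obtain

$$\sum_p\int_0^\infty|G_p(r)|\,dr\le\mathrm{dev}(c+\xi\rho)+102\varepsilon.\tag{8}$$

For the signs of $s-c$, the first term on the right vanishes. From now on, let $\xi$ be the signs of $x-c$, with zeros assigned arbitrarily. For these signs the first term is at most

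$$\|x-(c+\xi\rho)\|_1=2\,\mathrm{out}(x)+\sum_a\rho_a-\|x-c\|_1\le19\varepsilon.\tag{9}$$

The signs in a cell sum to $G_p(r_i)-G_p(r_{i+1})$. Moreover, $\mathbb E_\beta\sum_ir_i|G_p(r_i)|=\eta^{-1}\int_0^\infty|G_p|$. Writing $b_1$ and $b_2$ for the sign sums of $s-c$ and $x-c$ in a cell, (8) gives

$$\mathbb E_\beta\sum_{\text{cells}}r_i\,(|b_1|+|b_2|)\le446\,\varepsilon/\eta<R/20.$$

**Step 3: many exchanges affect the distance to $x$.** Call a matched pair *useful* if its signs in $\xi$ are opposite. In a cell of size $\nu$, let $\nu_{\pm\pm}$ count the elements according to their two signs. The number of pairs that are opposite in both signs is

$$\nu_{++}\nu_{--}+\nu_{+-}\nu_{-+}\ge(\nu^2-b_1^2-b_2^2)/8.$$

Each is matched with probability at least $1/\nu$. The cell thus has at least $(\nu-|b_1|-|b_2|)/8$ useful pairs in expectation.

Let $A$ be the sum of $\rho_a+\rho_b$ over the useful pairs. Since $\rho_a/3\le r_i\le\rho_a$ in a cell, $\mathbb EA\ge\frac14(|U|/6-R/20)\ge R/20$. Also $A\le2R$, so $A\ge R/40$ with probability $\Omega(1)$.

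Let $\zeta$ be the sign vector of the starting ranking relative to $c$, negated on the exchanged pairs. By Step 1 and the definition of a cell,

$$\|y-(c+\zeta\rho)\|_1=O\Big(\sum_aw_a+\eta R\Big)=O(\varepsilon).\tag{10}$$

This proves (a). Together with (9), it gives $d(x,y)\le R-\sum_a\rho_a\zeta_a\xi_a+O(\varepsilon)$. The last sum has three parts.

- The contribution of the unmatched elements changes sign with the coin, so it is nonnegative with probability at least $1/2$.
- Matched pairs that are not useful contribute $O(\eta R)=O(\varepsilon)$ in total absolute value.
- Useful pairs contribute independent symmetric terms $\pm(\rho_a+\rho_b)$. Call their sum $Z$.

Call the preliminary choices favorable if the first part is nonnegative and $A\ge R/40$. Then (b) holds.

Finally, the two states of a useful pair in $c+\zeta\rho$ are complementary on its $2(\rho_a+\rho_b)$ bits of $U$. For any $z$, one of these states agrees with $z$ on at least $\rho_a+\rho_b$ bits. The total agreement is therefore at least $(A-Z^z)/2$ for a variable $Z^z$ distributed as $Z$. By (10), this proves (c). ∎

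*Remark IV.1.* For equally weighted classes of permutations, the optimal exponent of $C$ is thus $\Theta(\delta^2)$ in both models. The leading constants of the two bounds are far apart, and we have no matching upper bound for unequal weights or for partial rankings. The results concern dimension and memory, and make no claim about running time. In particular, the nets are found by exhaustive search.
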